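# ResVer: Second-Order Optimal Verification of Greedy Draft Trees with Accurate Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

UniVer verifies draft trees in which the children of each node are the top $m-1$ draft tokens and one sampled token. It can accept fewer tokens than the best lossless verifier, and it was left open how much of this gap can be recovered. We study the question for accurate drafters. The *regret at depth $k$* is the shortfall, relative to the complete-information optimum, in the probability of accepting at least $k$ tokens. Suppose that at every node the draft and target, conditioned on the tokens outside the top $m-1$, are within total variation $\varepsilon$. On complete $m$-ary trees with $m,k\ge2$, and as $k\varepsilon\to0$, the worst-case regret of UniVer is $(1+o(1))(k-1)\varepsilon$. No allocation rule in its two-stage framework gets asymptotically below half of this. Among all lossless verifiers that read the target only on the tree, the minimax regret is $(1+o(1))\,k(k-1)\varepsilon^2$. A linear-time verifier, ResVer, attains it at every depth simultaneously. If only the unconditioned distributions are assumed to be close, first-order regret is unavoidable for $k\ge4$. In that case, as $k\to\infty$ and $k\varepsilon\to0$, the best possible improvement on UniVer's worst case is a factor between 2 and 6.

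## 1 Introduction

Speculative decoding [2, 3] lets a small model draft tokens that a large model then checks in one pass. The verification rule must preserve the law of the large model while keeping as many draft tokens as possible.

The Greedy method [4] solves this problem for a single step in which the candidates are the top $m-1$ draft tokens and one sample from the remaining tokens. Block Verification [5] solves it for a single chain. UniVer, due to Weng, Hu and Yairi [1], combines the two on trees and is never worse than the Greedy method in expected length. Its authors also give a two-layer example on which it reaches 94.3% of the global optimum. They leave open how to build a better verifier and whether one would be affordable.

The global optimum may use target probabilities at prefixes that were never drafted. A real verifier does not have them. This leads to our question: *how much of UniVer's gap is due to the algorithm, and how much is due to missing information?*

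The answer depends on the accuracy of the draft's *tail*, the distribution from which the sampled child is drawn. When tails are accurate, UniVer loses at first order because a branch cannot use probability that an earlier branch has already taken. Letting later branches displace earlier ones removes this loss. What remains comes from two sampling errors in competing branches, and in the worst case it cannot be removed without off-tree information.

Our contributions are the following.

- **A sharp lower bound.** With tail error at most $\varepsilon$ on complete trees, every lossless on-tree verifier has worst-case regret at least $(1-3\sqrt{k\varepsilon})\,k(k-1)\varepsilon^2$. The hard instances are ones on which the optimum accepts the full depth with probability one.
- **A matching verifier.** Under the same assumption, ResVer has regret at most $k(k-1)\varepsilon^2/(1-\varepsilon)$ on every tree shape. It uses UniVer's local formulas and has the same asymptotic cost.
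- **The limits of the existing framework.** We determine UniVer's worst case to leading order and bound what any replacement of its allocation rule can gain. We also show that accurate tails cannot be replaced by ordinary total variation.

**Table 1.** Worst-case regret at depth $k\ge2$ on complete $m$-ary trees, $m\ge2$, to leading order as $k\varepsilon\to0$.

| Verifier | Tail error $\le\varepsilon$ | Total variation $\le\varepsilon$ |
|---|---|---|
| UniVer | $(k-1)\varepsilon$ | $(k-1)\varepsilon$ |
| Any two-stage verifier | $\ge(k-1)\varepsilon/2$ | $\ge(k-1)\varepsilon/2$ |
| ResVer | $k(k-1)\varepsilon^2$ | $\le k\varepsilon/2$ |
| Best on-tree verifier | $k(k-1)\varepsilon^2$ | $\ge\lfloor(k-1)/3\rfloor\,\varepsilon/2$ |

## 2 Preliminaries

### 2.1 Greedy Trees and Lossless Verification

Let $\mathcal M_b$ and $\mathcal M_s$ be the target and draft models on a finite vocabulary $\Sigma$. We identify nodes with strings and write $P_v=\mathcal M_b(\cdot\mid v)$ and $S_v=\mathcal M_s(\cdot\mid v)$. The root is $\varnothing$.

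**Drafting.** A *shape* of depth $D$ prescribes the number $m_v$ of children at each position. At a non-leaf node $v$, the *head* $H_v$ consists of the $m_v-1$ most likely draft tokens. We assume $S_v(H_v)<1$. Let $Q_v$ and $P_v^\neg$ be $S_v$ and $P_v$ conditioned on $\Sigma\setminus H_v$, with $P_v^\neg=Q_v$ if $P_v(H_v)=1$. The children of $v$ in the draft tree $T$ are the head tokens and one fresh sample from $Q_v$.

Put $\iota_v(x)=1$ for $x\in H_v$ and $\iota_v(x)=Q_v(x)$ otherwise. Then $\pi(v)=\Pr[v\in T]$ satisfies $\pi(vx)=\pi(v)\iota_v(x)$. We consider only nodes with $\pi(v)>0$.

**Verification.** A verifier returns a node of $T$, whose depth is denoted by $N$, and one further token. The *completed output* continues this string by sampling from $\mathcal M_b$. The verifier is *lossless* if the completed output has law $\mathcal M_b$. It is *on-tree* if it reads the target only through $(P_v)_{v\in T}$. It may know the entire draft model.

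Let $A(v)$ be the probability that the accepted path passes through $v$, and let $A_k=\Pr[N\ge k]$. Suppose the completed output starts with $v$ but the accepted path does not pass through $v$. Then the next token is a fresh sample from $P_v$. Losslessness forces the same conditional law when the path does pass through $v$. Hence every lossless verifier satisfies
$$A(vx)\le\min\{A(v)P_v(x),\ \pi(vx)\}.\tag{1}$$

### 2.2 Multi-step Strategies

**Greedy method.** Applying the rule of [4] at each node gives $A(vx)=A(v)\min\{P_v(x),\iota_v(x)\}$. Its rejection probability at $v$ is $g_v(1)$, where
$$g_v(\rho)=\sum_{x\notin H_v}[\rho P_v(x)-Q_v(x)]_+ .$$
This function is convex and nondecreasing, and $g_v(0)=0$.

**Path bound.** Define the Block Verification weights [5] by
$$w(\varnothing)=1,\qquad w(vx)=\min\{1,\ w(v)P_v(x)/\iota_v(x)\}.$$
By (1) and induction, every lossless verifier has $A(v)\le B(v):=\pi(v)w(v)$. Hence $A_k\le B_k:=\sum_{|v|=k}B(v)$. For chains this is the bound of Thomas, Hidary and Pal [7].

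**Two-stage verifiers.** In the framework of [1], each node carries a value $\tilde p_v$, with $\tilde p_\varnothing=1$. An allocation rule orders the children as $u_1,\dots,u_m$ and chooses a sub-probability vector $p_v$ on $\Sigma$ such that
$$\mathbb E[p_v(x)\mid\tilde p_v]=\tilde p_vP_v(x),\qquad\text{and sets}\qquad \tilde p_{u_j}=\frac{p_v(u_j)}{1-\sum_{i<j}p_v(u_i)}.$$
Nodes are then visited in post-order until one accepts. A leaf accepts with probability $\tilde p_v$ and appends a sample from $P_v$. A non-leaf node accepts and appends the non-child token $y$ with probability $p_v(y)/(1-\sum_ip_v(u_i))$. We allow the rule at $v$ to depend on both models in full, on $v$, on $\tilde p_v$, on the children of $v$, and on fresh randomness.

**UniVer.** For a weight $\rho\in[0,1]$ and sampled token $u$, let
$$\alpha=\min\Big\{1,\frac{\rho P_v(u)}{Q_v(u)}\Big\},\qquad \bar\alpha=\sum_x\min\{\rho P_v(x),Q_v(x)\},\qquad \xi=\frac{1-\alpha}{1-\bar\alpha},\tag{2}$$
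with $\xi=1$ if $\bar\alpha=1$. Note that $\mathbb E\alpha=\bar\alpha$ and $\mathbb E\xi=1$. UniVer takes $\rho=\tilde p_v$ and orders the head first. It sets $p_v(u)=\alpha$, and $p_v(x)=\xi[\rho P_v(x)-Q_v(x)]_+$ for $x\ne u$.

## 3 Method

### 3.1 Overview

Suppose two siblings each carry half of the target mass. UniVer gives the second sibling the value $\tilde p=1$, because it is visited only after the first has been rejected. If its sampled child is underrepresented in the draft, UniVer cannot raise the acceptance probability of that child any further.

ResVer keeps the second sibling at weight $1/2$. Its child may receive any weight up to 1, and all other outcomes shrink to make room, including those processed earlier. When the child receives less than its mean, the other outcomes grow. Every other weight is thus preserved in expectation.

### 3.2 ResVer Algorithm

ResVer maintains a probability distribution $W$ on *open nodes*, which have not been expanded, and *closed outputs* $(v,x)$.

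> **Algorithm 1 (ResVer).** Start with the root open and $W(\varnothing)=1$.
>
> *Allocation.* Expand the non-leaf nodes $v\in T$ in breadth-first order:
> 1. Set $\rho=\rho_v:=W(v)$, remove $v$, and compute (2).
> 2. For each $x\in H_v$, open $vx$ with weight $\rho P_v(x)$. For each $x\notin H_v$, add the closed output $(v,x)$ with weight $[\rho P_v(x)-Q_v(x)]_+$.
> 3. Multiply **all** current weights by $\xi$.
> 4. Open the sampled child $vu$ with weight $\alpha$.
>
> *Decision.* Draw an item from $W$. Return it if it is closed. If it is a leaf $v$, return $v$ and a sample from $P_v$.

The total weight is $1-\bar\alpha$ after step 2, $1-\alpha$ after step 3, and 1 after step 4. Step 3 can be implemented by storing one common factor and resetting the stored weights when $\xi=0$. The running time is then $O(|T||\Sigma|)$.

On the example in [1, Appendix C], the sampled child of the root receives weight $0.4$, and $g_v(0.4)=0$ for both of its possible values. ResVer therefore attains the optimum $\mathbb EN=1.400$, against $1.320$ for UniVer.

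## 4 Theoretical Guarantees

We first state the two notions of accuracy and the benchmark. All proofs are in Appendix A.

**Definition 1 (Accuracy).** Let $0<\varepsilon<1$. An instance is *tail-accurate* if $\mathrm{TV}(P_v^\neg,Q_v)\le\varepsilon$ at every non-leaf node. It is *TV-accurate* if $\mathrm{TV}(P_v,S_v)\le\varepsilon$ at every non-leaf node.

Either condition implies $g_v(1)\le\varepsilon$. The two coincide on chains.

**Definition 2 (Regret).** Let $A_k^*$ be the largest value of $A_k$ among lossless verifiers that know both models completely. For a fixed shape, $R_k^{\rm tail}(\mathscr A)$ is the supremum of $A_k^*-A_k(\mathscr A)$ over tail-accurate instances on all finite vocabularies. We define $R_k^{\rm TV}(\mathscr A)$ in the same way. Omitting the index $k$ denotes the corresponding regret in $\mathbb EN$.

Throughout, $1\le k\le D$ and $\delta=k\varepsilon$.

**Theorem 3 (Losslessness).** ResVer is lossless on every instance. Its acceptance mass $A(v)$ is at least that of the Greedy method at every node.

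**Theorem 4 (Upper Bounds).** On every shape, ResVer satisfies the following.

(a) On tail-accurate instances,
$$A_k^*-A_k\le B_k-A_k\le\frac{k(k-1)\,\varepsilon^2}{1-\varepsilon}.$$

(b) On TV-accurate instances,
$$A_k^*-A_k\le B_k-A_k\le\frac{\delta}{2}+3\delta^{3/2}.$$

In the remaining statements, the shape is the complete $m$-ary tree of depth $D$, with $m\ge2$ and $k\ge2$.

**Theorem 5 (Lower Bounds).** Every lossless on-tree verifier $\mathscr A$ satisfies

(a) $R_k^{\rm tail}(\mathscr A)\ge(1-3\sqrt\delta)\,k(k-1)\varepsilon^2$;

(b) $R_k^{\rm TV}(\mathscr A)\ge(1-3\delta)\lfloor(k-1)/3\rfloor\,\varepsilon/2$.

Both bounds remain valid when the supremum is restricted to instances on which a complete-information verifier accepts $D$ tokens with probability one.

**Corollary 1 (Minimax Regret).** With infima taken over lossless on-tree verifiers,
$$\inf_{\mathscr A}R_k^{\rm tail}(\mathscr A)=(1+O(\sqrt\delta))\,k(k-1)\varepsilon^2\quad(\delta\to0),$$
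$$\inf_{\mathscr A}R^{\rm tail}(\mathscr A)=\Theta\big(D\min\{1,D\varepsilon\}^2\big).$$
The implied constants are absolute, and ResVer attains both rates.

**Theorem 6 (Limits of Two-Stage Verification).** The following hold in either accuracy class.

(a) UniVer satisfies
$$(1-2\delta)(k-1)\varepsilon\le R_k\le(k-1)\varepsilon,\qquad (1-2D\varepsilon)\tbinom D2\varepsilon\le R\le\tbinom D2\varepsilon .$$

(b) Every two-stage verifier satisfies $R_k\ge(1-8\delta)(k-1)\varepsilon/2$.

**Remark.** The first-order obstruction in Theorem 5(b) comes from Greedy sampling. Suppose instead that every node of depth $j$ draws $n_j$ independent children from $S_v$, which includes the case of independent draft paths. A variant of ResVer then has regret at most $k^2\varepsilon^2/(1-\varepsilon)$ under TV-accuracy alone. This is proved at the end of Appendix A.2.

## 5 Hard Instances

This section constructs the instances for Theorem 5. Write $s_j=1-(1-\varepsilon)^j$, so that
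$$j\varepsilon(1-j\varepsilon/2)\le s_j\le j\varepsilon .$$

### 5.1 Setup

The head always consists of a token $\mathtt h$ and $m-2$ tokens of target probability zero. We specify only $P_v$ and $Q_v$. At unspecified nodes the target emits $\mathtt h$ surely and $Q_v$ is a point mass on the symbol $0$.

To turn such a specification into a Greedy instance, fix a small $\beta>0$. Replace every tail symbol by more than $1/\beta$ copies, which are equally likely under both models and have identical continuations. Then set
$$S_v=(1-m\beta)\big(P_v(\mathtt h)\mathbf 1_{\mathtt h}+(1-P_v(\mathtt h))Q_v\big)+\beta\big(\mathbf 1_{H_v}+Q_v\big).$$
The top $m-1$ tokens of $S_v$ are exactly $H_v$, and its tail is $Q_v$. Tail errors are unchanged, and
$$\mathrm{TV}(P_v,S_v)\le(1-P_v(\mathtt h))\,\mathrm{TV}(P_v^\neg,Q_v)+m\beta.\tag{3}$$

All our lower bounds are continuous in $\varepsilon$. We may therefore build an instance for $\varepsilon'<\varepsilon$, take $\beta$ small, and let $\varepsilon'\uparrow\varepsilon$. So we ignore the term $m\beta$. In particular, every tail-accurate specification also gives a lower bound for the TV class.

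We work with symbols from now on. The complete-information verifiers below look only at symbols, so the copies they accept are uniform, as the target requires.

### 5.2 A Chain with a Hidden Type

Fix integers $n\ge2$ and $K\ge1$, and put $s=s_K$. The *main chain* consists of $K$ successive sampled tokens below a node $o$ that always lies in $T$.

- The first token is a pair $(Y,\text{bit})$. Under $Q_o$, the type $Y$ is uniform on $\{1,\dots,n\}$ and the bit independently equals 1 with probability $\varepsilon$. Under $P_o^\neg$, the type is uniform and the bit is 0.
- The other $K-1$ tokens are bits, each drafted as 1 with probability $\varepsilon$. Below a *strict* type the target always emits 0. Below a *loose* type it equals $Q_v$.

In instance $I_0$ every type is loose. In instance $I_i$, for $1\le i\le n$, only type $i$ is loose. All these instances have the same draft model.

The main chain competes with *side strings* $z_1,z_2,\dots$ and a *default string* $d$. All of these strings, including the main strings, have length at most $k$. The two constructions below have the following properties.

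1. The target starts with a main string with probability $1-s$, with $z_j$ with probability $\zeta_j$, and with $d$ with probability $s-\zeta$, where $\zeta=\sum_j\zeta_j$. It emits only $\mathtt h$ afterwards.
2. There are disjoint events $Z_j\subseteq\{z_j\in T\}$ of probability $n\zeta_j$, independent of the main chain. Their union $Z$ is the event that some $z_j$ is drafted. Outside $Z$, the string $d$ is drafted.
3. We have $ns\le1$ and $\eta:=\Pr[Z]=n\zeta\le s-\varepsilon$.

A verifier that knows the loose type can accept most of the side mass when that type is drawn. An on-tree verifier that sees a loose type cannot tell whether it is the only one.

### 5.3 The Two Constructions

**Accurate tails.** Assume $\delta\le1/4$. Take $o=\varnothing$, $K=k$ and $n=\lceil s^{-1/2}\rceil$. Then $ns\le\sqrt s+s\le3/4\le1-\varepsilon$.

At the root, the target emits $\mathtt h$ with probability $s$. Below $\mathtt h$ it emits up to $k-1$ bits, each equal to 1 with probability $\varepsilon$, and stops emitting bits at the first 1. Thus
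$$z_j=\mathtt h0^{j-1}1\quad(j<k),\qquad d=\mathtt h0^{k-1},\qquad\zeta_j=s\varepsilon(1-\varepsilon)^{j-1},\qquad\zeta=s_ks_{k-1}.$$
At the node $\mathtt h0^{j-1}$, the draft samples 1 with probability
$$\frac{n\zeta_j}{1-n\sum_{i<j}\zeta_i}\le ns\varepsilon\le\varepsilon,$$
and 0 otherwise. The inequality holds because the denominator is at least $(1-\varepsilon)^{j-1}$.

These instances are tail-accurate, and $Z_j=\{z_j\in T\}$ has probability $n\zeta_j$. Also $\eta=ns\,s_{k-1}\le(1-\varepsilon)s_{k-1}=s-\varepsilon$.

**Small total variation.** Assume $k\ge4$ and $\delta\le1/2$. Take
$$L=\lfloor(k-1)/3\rfloor,\qquad K=2L+1,\qquad n=2,\qquad o=\mathtt h^L,\qquad\eta=s-\varepsilon.$$
Define $\eta_0$ by $1-(1-\eta_0)^L=\eta$. Since $\eta\le s_{2L}$, we have $\eta_0\le2\varepsilon$.

At each node $\mathtt h^{j-1}$ with $j\le L$, the draft samples 1 with probability $\eta_0$ and 0 otherwise. Let $z_j=\mathtt h^{j-1}1$, and let $Z_j$ be the event that $j$ is the first index with $z_j\in T$. Give $z_j$ target mass $\zeta_j=\Pr[Z_j]/2$ and pass the remaining mass to $\mathtt h^j$. At $o$, give total mass $1-s$ to the main chain and $s-\zeta$ to $d=\mathtt h^{L+1}$.

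At $\mathtt h^{j-1}$, the conditional target probability of leaving the head is $\zeta_j/(1-\sum_{i<j}\zeta_i)\le\eta_0/2\le\varepsilon$. Every other node has tail error at most $\varepsilon$. By (3), these instances are TV-accurate.

## 6 Related Work

**Multi-Draft Verification.** SpecTr [9] introduced the transport view of verification with several candidates. Hu et al. [4] introduced Greedy sampling and its optimal single-step rule. Yin et al. [10] analyze the rejections of token-wise verification in terms of total variation.

**Multi-Step Verification.** Block Verification [5] is optimal on chains, and Traversal Verification [6] extends it to trees. The local formulas (2) are those of UniVer [1]. Layer Verification [8] also coordinates acceptance mass across the nodes of a layer; we make no instance-wise comparison with it. Updating a vector of selection probabilities by mean-preserving steps is a classical idea in unequal-probability sampling, as in Chao's reservoir scheme [11] and the splitting method [12].

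**Limits of Verification.** The closest earlier work is that of Thomas, Hidary and Pal [7]. They prove that off-path information does not help on one chain. For several independent paths they characterize the complete-information optimum by a linear program, and they observe that such information can help. Our results quantify its value for accurate drafters. Other work bounds acceptance on a fixed tree [13] or under a budget on the tree size [14].

## 7 Conclusion

On complete Greedy trees with accurate tails, UniVer's worst-case gap is of first order in the draft error, and so is that of every two-stage verifier. A linear-time verifier reduces the gap at depth $k$ to $k(k-1)\varepsilon^2$ to leading order. No lossless on-tree verifier has a smaller leading constant.

**Limitations and Future Work.** The sharp constants concern the regime $k\varepsilon\to0$, with accuracy at every node and an unrestricted vocabulary. They do not predict the speedups on the benchmarks of [1], and we report no experiments. We do not claim that ResVer beats UniVer on every instance. Two constants remain open for large depth and $D\varepsilon\to0$. The minimax regret in expected length lies between $4/27$ and $1/3$ times $D^3\varepsilon^2$ for accurate tails. Under TV-accuracy, the minimax regret at depth $k$ lies between $1/6$ and $1/2$ times $k\varepsilon$.

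## Appendix A. The Proof of Theorems

We reveal each sampled token when ResVer expands its parent. Given the past, that token has law $Q_v$. Expectations over a single step are conditional on the past.

### A.1 Losslessness of ResVer

*Proof of Theorem 3.* Consider the expansion of $v$ with weight $\rho$. Since $\mathbb E\xi=1$, every other existing item keeps its expected weight. A head child $vx$ receives expected weight $\rho P_v(x)$. For $x\notin H_v$, the open node $vx$ and the closed output $(v,x)$ together receive expected weight
$$\min\{\rho P_v(x),Q_v(x)\}+[\rho P_v(x)-Q_v(x)]_+=\rho P_v(x).$$
Now consider the law obtained by drawing an item from $W$ and completing its string with $\mathcal M_b$. By the above, this law is preserved in expectation at each step. It is initially $\mathcal M_b$, which proves losslessness.

The total weight of the items descended from a node is a martingale once that node has been opened. For non-leaf $v$, this gives
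$$A(v)=\mathbb E[\mathbf 1_{v\in T}\,\rho_v],\qquad A(vx)=\mathbb E\big[\mathbf 1_{v\in T}\min\{\rho_vP_v(x),\iota_v(x)\}\big].\tag{4}$$
Since $\rho_v\le1$, we get $A(vx)\ge A(v)\min\{P_v(x),\iota_v(x)\}$. The comparison with the Greedy method follows by induction. ∎

By (4), the weights $\rho_v$ of the nodes expanded at any one depth have expected sum at most 1.

### A.2 Upper Bound for Accurate Tails

We prove Theorem 4(a). The idea is to evaluate the path bound at the current weights and to bound how much each rescaling lowers it.

**Slots.** Call the expansion of the nodes of depth $j-1$ *layer $j$*. At the start of the layer, split each such node $v$, of current weight $\rho$, into its head children, with weights $\rho P_v(x)$, and a *slot* of weight $\rho(1-P_v(H_v))$. Splitting commutes with rescaling, so the algorithm is unchanged.

The slots are then *resolved* one at a time. A slot of weight $\sigma$ is replaced by closed outputs and by its sampled child, which gets weight $\alpha=\min\{1,\sigma P_v^\neg(u)/Q_v(u)\}$. All other weights are multiplied by $\xi$. An *open item* is an open node or an unresolved slot.

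**Value functions.** Put $F_v(\rho)=\rho$ at depth $k$, and $F_v=0$ at shallower leaves. For any other node $v$ of depth less than $k$, and for its slot, define on $[0,1]$
$$F(\rho)=\sum_{x:\,\iota(x)>0}\iota(x)\,F_{vx}\big(\min\{1,\rho P(x)/\iota(x)\}\big).\tag{5}$$
Here $(P,\iota)=(P_v,\iota_v)$ for the node and $(P,\iota)=(P_v^\neg,Q_v)$ for the slot. In both cases $\sum_x[P(x)-\iota(x)]_+\le\varepsilon$. Unrolling (5) gives $F_\varnothing(1)=B_k$.

**Lemma 1.** For a node $v$ or its slot, $F(\rho)=\theta\rho-G(\rho)$, where $\theta\in[0,1]$ and $G$ is convex and nondecreasing, with $G(0)=0$ and $G(1)\le(k-|v|)\varepsilon$.

*Proof.* Take $\theta=1$ at depth $k$, take $\theta=0$ at shallower leaves, and otherwise take $\theta=\sum_{\iota(x)>0}P(x)\theta_{vx}$. By induction, $F$ is concave and nondecreasing, with $F(0)=0$ and $F(\rho)\le\theta\rho$. So $G$ is convex, nonnegative and zero at 0, and hence nondecreasing. By concavity and induction,
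$$F(1)\ge\sum_{\iota(x)>0}\min\{P(x),\iota(x)\}F_{vx}(1)\ge\theta-\varepsilon-(k-|v|-1)\varepsilon.\qquad∎$$

**Lemma 2.** Suppose a slot of weight $\sigma<1$ is resolved. For every convex nondecreasing $f$ on $[0,1/(1-\sigma)]$,
$$\mathbb Ef(\xi)-f(1)\le\varepsilon\Big(f\big(\tfrac1{1-\sigma}\big)-f(1)\Big).$$

*Proof.* If $\bar\alpha=0$, then $\xi=1$. Otherwise let $r=P_v^\neg(u)/Q_v(u)$. Since $\bar\alpha\le\sigma$, we have $\alpha\ge\bar\alpha\min\{1,r\}$. Therefore
$$\mathbb E[\bar\alpha-\alpha]_+\le\bar\alpha\,\mathbb E[1-r]_+\le\varepsilon\bar\alpha .$$
Let $\xi_*=1/(1-\bar\alpha)$, so that $\xi\le\xi_*\le1/(1-\sigma)$. Monotonicity and the chord bound on $[1,\xi_*]$ give
$$f(\xi)-f(1)\le\frac{[\xi-1]_+}{\xi_*-1}\big(f(\xi_*)-f(1)\big)=\frac{[\bar\alpha-\alpha]_+}{\bar\alpha}\big(f(\xi_*)-f(1)\big).$$
Take expectations. ∎

For $x,y\ge0$ with $x+y\le1$, define
$$\varphi(x,y)=\frac{xy}{1-x},\qquad\kappa(x,y)=\varphi(x,y)+\varphi(y,x),$$
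with $\varphi(1,0)=0$. When a slot of weight $\sigma$ is resolved, let $c^{\rm all}$ be the sum of $\kappa(\sigma,y)$ over the weights $y$ of all other open items. Let $c^{\rm slot}$ be the same sum over the other unresolved slots only.

**Lemma 3.** Summed over the steps of one layer,
$$\mathbb E\sum c^{\rm slot}\le\frac1{1-\varepsilon},\qquad\mathbb E\sum c^{\rm all}\le\frac2{1-\varepsilon}.$$

*Proof.* Let $\mathcal V$ be either the set of unresolved slots or the set of all open items. Let $U_i$ be the total weight of the unresolved slots other than $i$, and put
$$\Psi=\sum_{i\in\mathcal V}\varphi(W(i),U_i).$$
Since $U_i\le1-W(i)$, we have $0\le\Psi\le1$.

Resolve a slot of weight $\sigma$. If $\sigma=1$, then both costs vanish and $\Psi=0$ before and after the step. So assume $\sigma<1$.

Consider another item of $\mathcal V$, of weight $y$. Let $U'\le1-\sigma-y$ be the weight of the unresolved slots other than these two items. The item's term in $\Psi$ changes from $\varphi(y,\sigma)+f(1)$ to $f(\xi)$, where
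$$f(\xi)=\frac{\xi^2yU'}{1-\xi y}.$$
If $U'=0$, then $f=0$. Otherwise $f$ is convex and nondecreasing on $[0,1/(1-\sigma)]$, and
$$f\big(\tfrac1{1-\sigma}\big)-f(1)=yU'\Big[\frac1{(1-\sigma)(1-\sigma-y)}-\frac1{1-y}\Big]\le y\Big[\frac1{1-\sigma}-\frac{1-\sigma-y}{1-y}\Big]=\kappa(\sigma,y).$$
By Lemma 2, the term drops in expectation by at least $\varphi(y,\sigma)-\varepsilon\kappa(\sigma,y)$.

Let $U$ be the total weight of the other unresolved slots.

*Case 1: $\mathcal V$ is the set of unresolved slots.* The resolved slot's own term $\varphi(\sigma,U)=\sum_y\varphi(\sigma,y)$ disappears. So $\Psi$ drops in expectation by at least $(1-\varepsilon)c^{\rm slot}$.

*Case 2: $\mathcal V$ is the set of all open items.* The slot's term is replaced by that of its child, which is $\varphi(\alpha,\xi U)\le\alpha U/(1-\bar\alpha)$. This has mean at most $\varphi(\sigma,U)$. The total unresolved weight $\Theta$ drops in expectation by $\sigma$, and $\sigma\ge\sum_y\varphi(\sigma,y)$. So $\Psi+\Theta$, which lies in $[0,2]$, drops in expectation by at least $(1-\varepsilon)c^{\rm all}$.

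In each case, summing over the layer gives the claim. ∎

*Proof of Theorem 4(a).* Let $\Phi=\sum_iF_i(W(i))$, summed over open items. Initially $\Phi=B_k$, and after layer $k$ we have $\mathbb E\Phi=A_k$. Splitting a node leaves $\Phi$ unchanged.

When a slot of weight $\sigma$ is resolved, its child has expected value exactly $F(\sigma)$, by (5). If $\sigma=1$, no other open item has positive weight. If $\sigma<1$, another open item of weight $y<1$ loses in expectation
$$\mathbb EG(\xi y)-G(y)\le\varepsilon\Big(G\big(\tfrac y{1-\sigma}\big)-G(y)\Big)\le\frac{\varepsilon G(1)\,\sigma y}{(1-\sigma)(1-y)}\le\varepsilon G(1)\,\kappa(\sigma,y).$$
The first inequality is Lemma 2. The second is the chord bound on $[y,1]$. The third uses $(1-\sigma)+(1-y)\ge1$. If $y=1$, then $\sigma=0$ and nothing is lost.

In layer $j$, Lemma 1 gives $G(1)\le(k-j)\varepsilon$ for open nodes and $G(1)\le(k-j+1)\varepsilon$ for slots. Shallower leaves have $G=0$. By Lemma 3, the layer loses at most
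$$\varepsilon^2\,\mathbb E\sum\big((k-j)c^{\rm all}+c^{\rm slot}\big)\le\frac{(2(k-j)+1)\varepsilon^2}{1-\varepsilon}.\tag{6}$$

Layer 1 has only one slot, so $c^{\rm slot}=0$. Since $1-y\ge\sigma$, we also have $c^{\rm all}\le\sigma+\sum y\le1$. This layer therefore loses at most $(k-1)\varepsilon^2$. Summing (6) over $2\le j\le k$ gives $(k-1)^2\varepsilon^2/(1-\varepsilon)$. The total is at most $k(k-1)\varepsilon^2/(1-\varepsilon)$. ∎

**Independent sampling.** For the Remark in Section 4, keep repeated tokens as separate nodes. At depth $j$, put $H_v=\emptyset$, $Q_v=S_v$ and $\iota_v=n_jS_v$. Then $\pi(v)$ is the expected number of copies of the string $v$, so (1) and the path bound still hold.

Split each node's weight equally among $n_j$ slots, and resolve them as above. Each resolution preserves the completed law in expectation, so the verifier is lossless. Splitting still preserves $\Phi$, and the proofs of Lemmas 1–3 are unchanged. Summing (6) over all $1\le j\le k$ gives $k^2\varepsilon^2/(1-\varepsilon)$.

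### A.3 Upper Bound for Small Total Variation

*Proof of Theorem 4(b).* For non-leaf $v\in T$, let $x_v=[g_v(\rho_v)-g_v(w(v))]_+$. The differences $\Delta(v)=B(v)-A(v)$ are nonnegative. By (4),
$$\sum_x\Delta(vx)=\Delta(v)+\mathbb E\big[\mathbf 1_{v\in T}\big(g_v(\rho_v)-g_v(w(v))\big)\big].$$
Therefore
$$B_k-A_k\le\mathbb E\sum_{|v|<k}x_v,\tag{7}$$
where the sum runs over non-leaf nodes of $T$. Since $x_v\le\varepsilon\rho_v$, the right side is at most $\delta$. This proves the theorem when $\delta>1/4$. From now on let $\gamma=\sqrt\delta\le1/2$.

*Step 1: The size of a rescaling.* Step 3 of the algorithm raises the weights by at most $\nu_v=[\bar\alpha-\alpha]_+$ in total. Put $\lambda_v=1-S_v(H_v)$, so that $S_v=\lambda_vQ_v$ outside the head. By TV-accuracy, both $\mathbb E[\alpha-\rho_v\lambda_v]_+$ and $\mathbb E[\rho_v\lambda_v-\alpha]_+$ are at most $\varepsilon\rho_v$. Also $\mathbb E\nu_v=\mathbb E[\alpha-\bar\alpha]_+$. Using the first bound when $\bar\alpha\ge\rho_v\lambda_v$ and the second otherwise, we get
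$$\mathbb E\nu_v\le\varepsilon\rho_v.\tag{8}$$

*Step 2: Reference weights.* Let $\mu(\varnothing)=1$. Let $\mu(vx)=\mu(v)S_v(x)$ for head children and $\mu(vx)=\mu(v)\lambda_v$ for sampled children. These weights sum to at most 1 at each depth of $T$. We claim that, summing over non-leaf nodes of $T$,
$$\mathbb E\sum_{|v|=j}[\mu(v)-w(v)]_+\le j\varepsilon,\qquad\mathbb E\sum_{|v|=j}[\rho_v-\mu(v)]_+\le(2j+1)\varepsilon.\tag{9}$$

For the first bound, the expected sum over the children of $v$ is at most
$$\sum_x[\mu(v)S_v(x)-w(v)P_v(x)]_+\le[\mu(v)-w(v)]_++\varepsilon\mu(v).$$
Induction on the depth gives the claim.

For the second bound, track the sum of $[W(v)-\mu(v)]_+$ over open nodes of depth at most $j$. When a node of depth $j$ is expanded, keep its term at its last value. Expanding a shallower node replaces its term by the terms of its children. Before rescaling, their expected sum is at most
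$$\sum_x[\rho_vP_v(x)-\mu(v)S_v(x)]_+\le[\rho_v-\mu(v)]_++\varepsilon\rho_v .$$
By (8), each rescaling adds at most a further $\varepsilon\rho_v$ in expectation. So each depth below $j$ contributes at most $2\varepsilon$, and depth $j$ contributes at most $\varepsilon$.

*Step 3: Insensitive nodes.* Call $v$ *heavy* if $\mu(v)>1-\gamma$. The heavy nodes of $T$ form a path from the root. Call a non-leaf node *peaked* if $\lambda_v<1/2$, and *flat* otherwise.

If $v$ is not heavy, the chord of $g_v$ on $[\mu(v),1]$ has slope at most $\varepsilon/\gamma$. Convexity gives
$$x_v\le\frac\varepsilon\gamma\big([\rho_v-\mu(v)]_++[\mu(v)-w(v)]_+\big).\tag{10}$$
If $v$ is peaked, every tail token with $P_v(x)>Q_v(x)$ has $P_v(x)>2S_v(x)$. Such tokens have total target mass at most $2\varepsilon$. So $g_v$ is $2\varepsilon$-Lipschitz, and (10) holds again.

By (9), these two kinds of node contribute to (7) at most
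$$\frac\varepsilon\gamma\sum_{j<k}(3j+1)\varepsilon\le\frac{3\delta^2}{2\gamma}.$$

*Step 4: Heavy flat nodes.* Let $X$ be the contribution of these nodes to the sum in (7). Let $n_f$ and $n_p$ count the heavy flat and heavy peaked nodes of depth less than $k$, so that $n_f+n_p\le k$. Since $x_v\le\varepsilon$,
$$\mathbb EX\le\varepsilon\,\mathbb En_f.\tag{11}$$

For a second bound, let $e=[W(v)-w(v)]_+$ for the open heavy non-leaf node $v$, and let $e=0$ if there is none. Initially $e=0$. There are three kinds of expansion.

- *A heavy flat node $v$.* Only its sampled child can be heavy. If $\rho_v\le w(v)$, then $x_v=0$ and the new value of $e$ is 0. Otherwise its mean is at most
$$\mathbb E[\alpha-w(vu)]=(\rho_v-w(v))(1-P_v(H_v))-x_v\le e-x_v .$$
- *A heavy peaked node $v$.* Only a head child can be heavy. So $e$ rises by at most $\nu_v$, which has mean at most $\varepsilon$.
- *A non-heavy node $v$ of depth $j$.* The value $e$ can rise only if a heavy non-leaf node is open, and then by at most $\varepsilon\rho_v$ in expectation. In this case $T$ has a heavy node at depth $j$, so the non-heavy nodes at that depth have total reference weight at most $\gamma$. By (9), all such expansions at depth $j$ add at most $\varepsilon(\gamma+(2j+1)\varepsilon)$ in expectation.

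Since $e\ge0$ throughout, summing over depths less than $k$ gives
$$\mathbb EX\le\varepsilon\,\mathbb En_p+\delta\gamma+\delta^2.\tag{12}$$
Averaging (11) and (12), and adding the contribution from Step 3, we obtain
$$B_k-A_k\le\frac{\delta+\delta\gamma+\delta^2}2+\frac{3\delta^2}{2\gamma}\le\frac\delta2+3\delta^{3/2}.\qquad∎$$

### A.4 Lower Bounds for On-Tree Verifiers

**Lemma 4.** Assume properties 1–3 of Section 5.2.

(i) On each $I_i$ with $i\ge1$, some lossless verifier accepts $D$ tokens with probability one.

(ii) Every on-tree verifier that is lossless on $I_0,\dots,I_n$ satisfies, on some $I_i$ with $i\ge1$,
$$\Pr[N<k]\ge(1-1/n)(1-ns)\,\zeta.$$

*Proof.* (i) The verifier chooses one of three options: the drafted main string, the side string $z_j$ on $Z_j$, or the default string. It then follows $\mathtt h$ to depth $D$ and appends a target token.

- If $Y\ne i$, choose the main string when all its $K$ bits are 0. Otherwise choose the side string on $Z$ and the default string outside $Z$.
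- If $Y=i$ and $Z$ holds, choose the main string with probability $(n-1)s$, and the side string otherwise.
- If $Y=i$ and $Z$ fails, choose the main string with probability $(1-s-\eta(n-1)s)/(1-\eta)$, and the default string otherwise.

The last two probabilities lie in $[0,1-\varepsilon]$. Indeed, property 3 gives $(n-1)s\le1-s\le1-\varepsilon$ and $1-s\le(1-\eta)(1-\varepsilon)$. So these choices can be made in such a way that the main string is chosen only when its first bit is 0, independently of its later bits and of the index $j$.

For each type, the main string is chosen with conditional probability $1-s$, and its bits then have the target law. The string $z_j$ is chosen with probability
$$n\zeta_j\Big[\frac{n-1}n\,s+\frac{1-(n-1)s}n\Big]=\zeta_j .$$
The default string receives the remaining mass $s-\zeta$. Thus the accepted string has the target law.

(ii) Let $C$ be the event that the accepted path passes through a side string. On $I_0$, losslessness gives $\Pr[C]\le\zeta$. So some $i$ has $\Pr[C,\,Y=i]\le\zeta/n$.

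The instances $I_0$ and $I_i$ differ only below types other than $i$. When $Y=i$, none of those nodes belongs to $T$. The same bound therefore holds on $I_i$.

On $I_i$, let $E$ be the event that the completed output starts with a side string, or with a main string of strict type whose bits are all 0. By losslessness,
$$\Pr[E]=\zeta+(1-1/n)(1-s).$$
On $E\cap\{N\ge k\}$, that initial string was drafted and accepted. If $Y=i$, it must be a side string, so $C$ holds. If $Y\ne i$, then either $Z$ holds or all $K$ drafted bits are 0. Hence
$$\Pr[E,\,N\ge k]\le\zeta/n+(1-1/n)(1-s+s\eta).$$
Subtracting gives $\Pr[N<k]\ge(1-1/n)(\zeta-s\eta)$. The claim follows from $\eta=n\zeta$. ∎

*Proof of Theorem 5.* (a) The bound is trivial unless $\delta<1/9$. Apply Lemma 4 to the first construction and put $t=\sqrt s\le\sqrt\delta$. The regret is at least
$$(1-t)(1-t-t^2)\,s_ks_{k-1}\ge(1-2\sqrt\delta)(1-\delta)\,k(k-1)\varepsilon^2\ge(1-3\sqrt\delta)\,k(k-1)\varepsilon^2.$$

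(b) The bound is trivial unless $k\ge4$ and $\delta<1/3$. In the second construction, $\eta=s_{2L+1}-\varepsilon\ge2L\varepsilon(1-\delta/2)$. By Lemma 4, the regret is at least
$$(1-2s)\,\eta/4\ge(1-3\delta)\,L\varepsilon/2.\qquad∎$$

*Proof of Corollary 1.* The first formula follows from Theorems 4(a) and 5(a). Summing Theorem 4(a) over $k$ gives
$$R^{\rm tail}(\text{ResVer})\le\min\Big\{D,\ \frac{(D^3-D)\varepsilon^2}{3(1-\varepsilon)}\Big\}.$$

On the hard instances the optimum is $D$, so the regret in expected length is at least $(D-k+1)\Pr[N<k]$. Taking $k=\lfloor2D/3\rfloor+1$ gives, when $D\varepsilon\le1/10$,
$$R^{\rm tail}(\mathscr A)\ge\tfrac4{27}\big(1-3\sqrt{D\varepsilon}\big)D^2(D-1)\varepsilon^2 .$$
When $D\varepsilon>1/10$, use the instance built for accuracy $1/(10D)$, which gives $\Omega(D)$. ∎

### A.5 Limits of Two-Stage Verification

*Proof of Theorem 6(a).* By [1, Theorem 5], a node with value $\tilde p_v$ passes expected mass $\tilde p_v-g_v(\tilde p_v)$ to its children. This is at least $(1-\varepsilon)\tilde p_v$. So UniVer has $A_k\ge(1-\varepsilon)^{k-1}A_1$. Also $A_1=B_1\ge A_k^*$. This gives $R_k\le(k-1)\varepsilon$, and summing over $k$ gives the upper bound on $R$.

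For the lower bounds, use the conventions of Section 5.1 and let $s=s_{k-1}$. At the root, the draft samples a symbol $\mathtt b$ surely. The target emits $\mathtt h$ with probability $s$ and $\mathtt b$ otherwise. Below $\mathtt b$ come $k-1$ bits. Each is drafted as 1 with probability $\varepsilon$, while the target always emits 0. This instance is tail-accurate.

An optimal verifier follows $\mathtt b$ exactly when all these bits are 0, and follows $\mathtt h$ otherwise. It is lossless and accepts $D$ tokens.

UniVer enters the subtree of $\mathtt b$ with probability $1-s$, independently of the bits, and with $\tilde p_{\mathtt b}=1$. It then stops at the first drafted 1. Hence $\Pr[N<j]=(1-s)s_{j-1}$ for $j\le k$. Taking $j=k$ gives the bound on $R_k$. Taking $k=D$ and summing over $j$ gives the bound on $R$. ∎

*Proof of Theorem 6(b).* We use the following property of two-stage verifiers. On entering the subtree of $v$ with value $\tilde p_v$, the traversal stops there with probability $\tilde p_v$. The completed output then has law $\mathcal M_b(\cdot\mid v)$.

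This follows by induction on the height. By the induction hypothesis and the independence of the subtrees, the traversal stops under child $u_j$ with probability $p_v(u_j)$. It emits a non-child token $y$ at $v$ with probability $p_v(y)$. Averaging with $\mathbb E[p_v(x)\mid\tilde p_v]=\tilde p_vP_v(x)$ completes the induction.

Assume $\delta<1/8$, since otherwise the bound is trivial. At the root, the draft samples $\mathtt b$ surely, and the target gives probability $1/2$ to each of $\mathtt h$ and $\mathtt b$. Below each of them come up to $k-1$ bits, ending at the first 1. A bit equals 1 with probability $\varepsilon$ under the draft and $2\varepsilon$ under the target.

This instance is tail-accurate. No weight $w(v)$ is truncated, so $B_k=1$. Theorem 4(a) then gives
$$A_k^*\ge1-2\delta(k-1)\varepsilon.\tag{13}$$

Call a string *rare* if one of these bits is 1. Under either child, the target string is rare with probability $a=1-(1-2\varepsilon)^{k-1}$. A rare string is drafted there with probability $b=s_{k-1}<a$.

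Condition on the allocation at the root. Let $x$ be the mass of whichever of $\mathtt h$ and $\mathtt b$ comes first. Any other children have mass zero. The probability of accepting a rare string under the first child is at most $\min\{xa,b\}$. The second child is reached with probability $1-x$, independently of its own subtree, so it contributes at most $(1-x)b$.

The sum of these bounds is largest at $x=b/a$, where it equals $2b-b^2/a$. The completed output is rare with probability $a$, and when $N\ge k$ its rare prefix must have been accepted. Therefore
$$\Pr[N<k]\ge a-2b+\frac{b^2}a=\frac{(a-b)^2}a\ge(1-4\delta)\frac{(k-1)\varepsilon}2 .$$
The last step uses $a\le2(k-1)\varepsilon$ and $a-b\ge(1-2\delta)(k-1)\varepsilon$. Combining this with (13) gives $R_k\ge(1-8\delta)(k-1)\varepsilon/2$. ∎
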